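\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mM}{\mathbb M}
\newcommand{\mS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diver}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An $h$-principle for the local minimizers\\ of the Mérigot--Mirebeau scheme on the two-torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

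\begin{document}
\maketitle

\begin{abstract}
Mérigot and Mirebeau approximate minimal geodesics of volume preserving maps by minimizing a non-convex energy, with $N$ particles, $T$ time steps, and an optimal transport penalty of weight $\lambda$. Their convergence theorem concerns global minimizers, whereas their algorithm looks for local ones. We show that the theorem does not extend to local minimizers. On the flat two-torus, for a sequence of nearly hexagonal meshes, a smooth incompressible motion is a uniform limit of strict local minimizers if and only if its total momentum is constant. The motion need not solve Euler's equations, and the limit energy can be any large enough number. This holds when $\lambda\geq\sqrt N$, $\lambda T=o(N)$ and $N^\alpha\leq T\leq N^{1/9}$ for some $\alpha>0$, which includes the penalty recommended for classical flows. For a fluid that returns to its initial state, we also construct spurious local minimizers whenever $\lambda/T$ and $\lambda T/\sqrt N$ are large.
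\end{abstract}

\section{Introduction}

An incompressible motion in a domain $X$ is a curve $t\mapsto s(t)$ of volume preserving maps. Its velocity $v=\dot s\circ s^{-1}$ obeys Euler's equations
\begin{align}
\label{eq:Euler}
\partial_t v+(v\cdot\nabla)v&=-\nabla p, & \diver v&=0,
\end{align}
exactly when $s$ is a critical point, among such curves with the same endpoints, of the action \cite{Arnold}
\[
\cA(s):=\int_0^1\|\dot s(t)\|^2\,dt .
\]
Here $\|\cdot\|$ is the $L^2(X)$ norm. Brenier \cite{Brenier} relaxed the minimization of $\cA$ into a linear program, whose unknown is a probability measure on paths, called a generalized flow. This relaxed problem is convex, so that all its local minimizers are global.

Mérigot and Mirebeau \cite{MM} discretize it with $N$ paths of equal weight, and penalize compression by a Wasserstein distance. Under regularity assumptions, and for suitable parameters, they prove that global minimizers of the discrete energy converge, up to subsequences, to minimizing generalized flows. The same strategy now applies to mean field games \cite{Sarrazin} and to multi-marginal transport \cite{CMN}, again with guarantees for global minimizers. Convexity is lost in the discretization, and the computations of \cite{MM} rely on a quasi-Newton method, which can only be expected to find a local minimizer. We ask what remains of the convergence theorem for these.

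Several results suggest that little should be lost. For the Wasserstein penalty alone, critical points made of well separated particles have small energy \cite{MSS}. For a moment constrained particle approximation of multi-marginal transport, with free weights and enough particles, every local minimizer is global \cite{ACE}. When the action is a sum of one-particle actions, stationary points converge to solutions of the equations of motion \cite{Schmidt}. One could at least expect limits of local minimizers to solve \eqref{eq:Euler}. We show, in the periodic setting and for a range of parameters, that the only law imposed on a smooth incompressible limit is the conservation of total momentum.

\subsection{The discrete energy and main results}

Let $X:=\R^2/\Z^2$. We denote by $\mM$ the affine space of maps $m:\R^2\to\R^2$ such that $m-\Id\in L^2(X,\R^2)$, and by $\mS\subset\mM$ those which preserve the Lebesgue measure of $X$. Positions are thus lifted to $\R^2$, and winding around the torus is not a source of local minimizers. A \emph{smooth incompressible motion} is a smooth map $s:[0,1]\times\R^2\to\R^2$ such that $s(0)=\Id$ and each $s(t)$ is a diffeomorphism belonging to $\mS$. Its total momentum is $\int_X\dot s(t,x)\,dx$.

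Let $L$ be the lattice spanned by $(\frac1{n_1},0)$ and $(\frac1{2n_1},\frac1{n_2})$, and set $N:=n_1n_2$ and $h:=N^{-1/2}$. Throughout the paper, $N\to\infty$ along a sequence such that
\begin{equation}
\label{eq:Mesh}
n_2/n_1\to 2/\sqrt3,\qquad\text{and every fixed integer eventually divides $n_1$ and $n_2$.}
\end{equation}
The Voronoi cells of $L$ cut $X$ into $N$ congruent, nearly regular hexagons. The maps of $\mM$ which are constant on these cells form a space $\mM_N$, and we regard them as maps $L\to\R^2$. Given a final state $s^*\in\mS$, the energy of \cite{MM} is defined on chains $m\in\mM_N^{T+1}$ by
\begin{equation}
\label{eq:Energy}
E(m):=T\sum_{0\leq i<T}\|m_{i+1}-m_i\|^2+\lambda\Big(\|m_0-\Id\|^2+\|m_T-s^*\|^2+\sum_{0<i<T}d_\mS^2(m_i)\Big),
\end{equation}
where $d_\mS(m_i):=\inf_{s\in\mS}\|m_i-s\|=W_2(m_i\#\Leb,\Leb)$. We write $t_i:=i/T$, and we say that chains converge uniformly to $s$ if $\max_i\|m_i-s(t_i)\|_\infty\to0$.

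For classical minimal geodesics, the convergence result of \cite{MM} applies when $T\to\infty$, $T/\lambda\to0$ and $\lambda T/N\to0$, and the recommended penalty is $\lambda=\sqrt N$. Our main result takes place inside this regime.

\begin{theorem}
\label{th:Main}
Let $\alpha>0$, assume \eqref{eq:Mesh}, and let $T,\lambda$ depend on $N$ in such a way that
\begin{equation}
\label{eq:Regime}
N^\alpha\leq T\leq N^{1/9},\qquad \lambda\geq\sqrt N,\qquad \lambda T/N\to0 .
\end{equation}
Let $s$ be a smooth incompressible motion, and $s^*:=s(1)$. The following are equivalent.
\begin{itemize}
\item[(i)] The total momentum of $s$ is constant in time.
\item[(ii)] For all large $N$ there is a strict local minimizer $m^N$ of $E$, and $m^N\to s$ uniformly.
\end{itemize}
If they hold, there is $\ell_0=\ell_0(s)$ such that, for any $\ell\geq\ell_0$, one can also require that $E(m^N)\to\ell$ and $\max_{0<i<T}d_\mS(m_i^N)=\cO(h)$.
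\end{theorem}

The error $\cO(h)$ has the smallest order possible with $N$ points, so these chains cannot be discarded on the grounds of poor incompressibility. Our second result covers a wider range of parameters, for special limits which are not deterministic. Given an integer $M$, we denote by $a(j)$ the class of $j\in L$ in the set $A:=L/ML$, which has $M^2$ elements.

\begin{theorem}
\label{th:Periodic}
Assume \eqref{eq:Mesh} and $s^*=\Id$. Fix $M\geq2$ and curves $\gamma^a\in C^2([0,1],\R^2)$, $a\in A$, vanishing outside $[\frac14,\frac34]$ and with $\sum_a\gamma^a=0$. There is a constant $C$ such that, whenever
\[
N\geq C,\qquad T\geq4,\qquad \lambda\geq CT,\qquad \lambda T\geq C\sqrt N,
\]
the energy $E$ has a strict local minimizer with $|m_i(j)-j-\gamma^{a(j)}(t_i)|\leq Ch$ and $d_\mS(m_i)\leq Ch$ for all $i,j$.
\end{theorem}

If $T\to\infty$ and $\lambda T/N\to0$, then the energy of these chains tends to $M^{-2}\sum_a\int_0^1|\dot\gamma^a|^2$, which is arbitrary, while $\min E\to0$. For $\lambda=\sqrt N$ the theorem allows $C\leq T\leq\sqrt N/C$. For the value $\lambda=N^{1/3}$ used in the experiments of \cite{MM}, it allows $CN^{1/6}\leq T\leq N^{1/3}/C$.

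Some excess of energy is unavoidable in Theorem \ref{th:Main}. By the next result, $\ell=\cA(s)$ is only possible for solutions of \eqref{eq:Euler}.

\begin{proposition}
\label{prop:Defect}
Assume that $T\to\infty$, and that local minimizers $m^N$ converge uniformly to a smooth incompressible motion $s$, with $E(m^N)\to\ell<\infty$. Then for every smooth divergence free field $\phi$, compactly supported in $(0,1)\times X$,
\[
\Big|\int_0^1\!\!\int_X(\partial_tv+v\cdot\nabla v)\cdot\phi\,\Big|\leq\|\nabla\phi\|_\infty\,\big(\ell-\cA(s)\big).
\]
\end{proposition}

In our examples the particles form, at each time step, a slightly deformed hexagonal crystal, and they exchange their sites between steps. The penalty gives this crystal a shear modulus of order $\lambda Th^2$, which tends to zero. It nevertheless holds each particle in its site against forces of order $\lambda Th$, which is large, provided that the forces on nearby sites cancel. We therefore divide the particles into finitely many \emph{species}, one for each class of $L/ML$. Each species follows its own incompressible motion, and the accelerations of these motions sum to zero at every point.

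To obtain such motions close to $s$, we add fast oscillations whose Reynolds stress cancels the acceleration of $s$. This idea comes from the $h$-principle of Nash \cite{Nash} and of De Lellis and Székelyhidi \cite{DS}. The stability of the hexagonal lattice for quantization energies is also known in several forms, see \cite{BPT}, and \cite{CGI} for an expansion under smooth deformations. We prove the version that we need, which includes the equal mass constraint and is uniform in $N$. The remaining difficulty is that a crystal with vanishing shear modulus tolerates only a very small mean force. Both the time discretization and the rounding of positions to the lattice must therefore be free of bias.

\paragraph{Outline.} The crystal is studied in \S\ref{sec:Elastic}, where Theorem \ref{th:Periodic} is proved. The species are built in \S\ref{sec:Continuous}. They are turned into local minimizers in \S\ref{sec:Discrete}, which ends with the proofs of Theorem \ref{th:Main} and Proposition \ref{prop:Defect}.

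\begin{remark}[Scope]
The scheme of \cite{MM} is stated on compact subsets of $\R^d$, and \eqref{eq:Energy} is its periodic version. We do not treat domains with a boundary, or general meshes. We also make no claim on the basins of attraction, nor on the particular solutions computed in \cite{MM} by successive time refinements.
\end{remark}

\section{Elastic analysis}
\label{sec:Elastic}

We expand the penalty near the lattice in \S\ref{subsec:Expansion}, prove Theorem \ref{th:Periodic} in \S\ref{subsec:Periodic}, and study the response of the crystal to forces in \S\ref{subsec:Response}. From now on $N$ is large, and $c,C$ are positive constants independent of $N,T,\lambda$.

For periodic functions on $L$ we set $\langle f,g\rangle:=h^2\sum_{z\in L/\Z^2}f(z)\cdot g(z)$, so that $\|f\|^2=\langle f,f\rangle$. Gradients, integrals and the norms $\|\cdot\|_p$ refer to the piecewise affine interpolant on the Delaunay triangulation of $L$, and $\|f\|_{1,1}:=\|f\|_1+\|\nabla f\|_1$. These $L^p$ norms are uniformly equivalent to their discrete counterparts. We use the inverse inequality $h\|\nabla f\|_p\leq C\|f\|_p$, and Sobolev's inequality $\|f\|\leq C\|\nabla f\|_1$ for $f$ of mean zero. For a chain, $\ddot m_i:=T^2(m_{i+1}-2m_i+m_{i-1})$.

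\subsection{Expansion of the penalty}
\label{subsec:Expansion}

Let $U=(u,\psi)$ consist of a periodic displacement $u:L\to\R^2$ and periodic weights $\psi:L\to\R$. Set $[U]:=\|\nabla u\|_\infty+\|\psi\|_\infty$ and
\[
G(U):=h^{-2}\int_X\min_{z\in L}\big(|x-z-u(z)|^2-h^2\psi(z)\big)\,dx+\int_X\psi .
\]
This function is concave in $\psi$, and is unchanged when constants are added to $u$ or $\psi$. By Kantorovich duality,
\begin{equation}
\label{eq:Duality}
d_\mS^2(\Id+u)=h^2\max_\psi G(u,\psi).
\end{equation}

\begin{lemma}
\label{lem:Expansion}
There is $c_0>0$ such that, for $[U]<c_0$,
\begin{equation}
\label{eq:Local}
G(U)=\int_X\cH(\nabla u,h\nabla\psi)-\psi\,\big(\det(I+\nabla u)-1\big).
\end{equation}
Here $\cH$ is one of two smooth functions, according to the orientation of the triangle, with derivatives bounded uniformly in $N$. Moreover $DG(0)=0$, and for $[U]<c_0$ and all $(w,\chi)$,
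\begin{align}
\label{eq:Saddle}
D^2_{uu}G(U)[w,w]&\geq c\|\nabla w\|_2^2, & D^2_{\psi\psi}G(U)[\chi,\chi]&\leq-c\,h^2\|\nabla\chi\|_2^2 .
\end{align}
\end{lemma}

\begin{proof}
In an equilateral lattice of side $l$, each point of a triangle is within $l/\sqrt3$ of a vertex, and at least $l\sqrt3/2$ away from the sites which are not vertices. The map $\Id+u$ changes distances by a factor in $[1-c_0,1+c_0]$. Hence for small $c_0$ the deformed triangles tile $X$, and on each of them the minimum defining $G$ involves its three vertices only.

For a triangle $\Delta$ with vertices $x_k$ and weights $\psi_k$, let $\mathcal I(\Delta,\psi):=\int_\Delta\min_k(|x-x_k|^2-\psi_k)\,dx$. Near an equilateral triangle with equal weights, the three regions of the minimum are quadrilaterals meeting at an interior point, and $\mathcal I$ is smooth. Subtracting on each triangle the mean $\bar\psi$ of its three weights gives \eqref{eq:Local}, with $\cH=2\mathcal I(\Delta/h,\psi-\bar\psi)$ for the deformed triangle $\Delta$. The gradient of $G$ at $0$ is invariant under lattice translations and has mean zero, hence it vanishes.

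The Hessian of $\mathcal I$ in the weights is $-\sum_{k<l}\frac{d_{kl}}{2|x_k-x_l|}(\chi_k-\chi_l)^2$, where $d_{kl}>0$ is the length of the interface between regions $k$ and $l$. This gives the second inequality of \eqref{eq:Saddle}.

For the first, let $\Delta$ have circumradius $r$ and angles $\vartheta_k$. Cutting it into six right triangles at the circumcenter, we find
\begin{align*}
\mathcal I(\Delta,0)&=\frac{r^4}{24}\sum_k(4\sin2\vartheta_k-\sin4\vartheta_k), & |\Delta|&=\frac{r^2}2\sum_k\sin2\vartheta_k .
\end{align*}
Let $S:=\sum_k(\vartheta_k-\frac\pi3)^2$. Up to $\cO(S^{3/2})$, the two sums are $\frac{\sqrt3}2(15-16S)$ and $\frac{\sqrt3}2(3-2S)$, so that
\[
\mathcal I(\Delta,0)=\tfrac{5\sqrt3}{27}\,|\Delta|^2\big(1+\tfrac4{15}S+\cO(S^{3/2})\big).
\]
If the reference triangle is equilateral, then with $D:=\det(I+\nabla u)$ we obtain
\[
\cH(\nabla u,0)-\tfrac{5\sqrt3}{54}(2D-1)=\tfrac{5\sqrt3}{54}\big((D-1)^2+\tfrac4{15}S\big)+\cO(|\nabla u|^3).
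\]
The quadratic part of the right hand side vanishes only if the area and the angles are preserved to first order, that is if $\nabla u$ is antisymmetric. It thus dominates $c|\nabla u+\nabla u^{\sf T}|^2$. We conclude in this case, at $U=0$, from $\int_XD=1$ and Korn's inequality $\|\nabla w+\nabla w^{\sf T}\|_2^2\geq2\|\nabla w\|_2^2$. For the actual triangles, and for $[U]<c_0$, the Hessian changes by at most $(o(1)+Cc_0)\|\nabla w\|_2^2$, by \eqref{eq:Mesh} and \eqref{eq:Local}.
\end{proof}

Let $y_0$ and $y_T$ be the cell averages of $\Id$ and $s^*$, so that $y_0(j)=j$. For $0<i<T$ let $y_i\in\mM_N$ be a bijection of $L$, which assigns a site to each particle. Any chain can be written
\begin{equation}
\label{eq:Chart}
m_i=y_i+\xi_i,\qquad\text{with } \xi_i=u_i\circ y_i\text{ for }0<i<T.
\end{equation}
We introduce weights $\psi_i$, let $U_i:=(u_i,\psi_i)$ and $\kappa:=\lambda Th^2$, and define
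\begin{align*}
K(m)&:=T\sum_{0\leq i<T}\|m_{i+1}-m_i\|^2+\lambda\big(\|\xi_0\|^2+\|\xi_T\|^2\big), &
\cL(m,\psi)&:=K(m)+\frac\kappa T\sum_{0<i<T}G(U_i).
\end{align*}

\begin{lemma}
\label{lem:Criterion}
Let $s^*$ be smooth, and let $(m,\psi)$ be a critical point of $\cL$ with $[U_i]<c_0$ for $0<i<T$. Then $m$ is a strict local minimizer of $E$. Moreover $d_\mS(m_i)\leq Ch$ for $0<i<T$, with an absolute constant, and $E(m)=K(m)+\cO(\kappa)$.
\end{lemma}

\begin{proof}
By concavity, $\psi_i$ attains the maximum in \eqref{eq:Duality}. Hence $E\geq\cL(\cdot,\psi)+E_0$, with equality at $m$, where $E_0:=\lambda(\|y_0-\Id\|^2+\|y_T-s^*\|^2)=\cO(\lambda h^2)$. The function $\cL(\cdot,\psi)$ is critical at $m$. Its Hessian is positive definite, since this holds for $K$, and by \eqref{eq:Saddle}. The two estimates follow from the boundedness of \eqref{eq:Local}.
\end{proof}

\subsection{Sublattices in translation}
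\label{subsec:Periodic}

We prove Theorem \ref{th:Periodic}. Let $\mathcal U$ be the space of $ML$-periodic displacements of mean zero, whose dimension is fixed, and let $Q(u):=d^2_\mS(\Id+u)$. We apply the implicit function theorem to $D_\psi G=0$, in the variables $(u/h,\psi)$ and using \eqref{eq:Saddle}. It gives $r>0$ such that, for $u\in\mathcal U$ with $\|u\|\leq 2rh$, the maximum \eqref{eq:Duality} is attained at an $ML$-periodic weight which is smooth in $u$ and satisfies $[U]<c_0$. Thus $Q$ is smooth on this ball, $DQ(0)=0$, and $D^2Q[w,w]\geq ch^2\|\nabla w\|_2^2\geq c\|w\|^2$ for $w\in\mathcal U$. In particular $DQ(u)[u]\geq c\|u\|^2$.

Choose $\gamma_i^a\in ML$ within $\cO(h)$ of $\gamma^a(t_i)$, with $\sum_a\gamma^a_i=0$, and with $\gamma_i^a=0$ for $i\in\{0,1,T-1,T\}$. The maps $y_i(j):=j+\gamma_i^{a(j)}$ are bijections of $L$, and $\|\ddot y_i\|\leq C(1+T^2h)$. We minimize $E$ over the compact set of chains $m_i=y_i+u_i$, with $u_i\in\mathcal U$ and $\|u_i\|\leq rh$ for $0\leq i\leq T$. Note that $u_i\circ y_i=u_i$.

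Suppose that $\|u_i\|=rh$ at a minimizer. If $0<i<T$, then $\langle\ddot u_i,u_i\rangle\leq0$, and the derivative of $E$ when $m_i$ moves in the direction $u_i$ is
\[
\lambda\,DQ(u_i)[u_i]-\frac2T\langle\ddot y_i+\ddot u_i,u_i\rangle\geq\frac{rh}T\big(c\,r\lambda Th-C(1+T^2h)\big).
\]
This is positive under the assumptions of the theorem. If $i=0$ the derivative is $2T\langle u_0-u_1,u_0\rangle+2\lambda\|u_0\|^2>0$, and likewise if $i=T$. In all cases shrinking $u_i$ lowers the energy, so no constraint is active.

The gradient of $\cL$ in each $m_i$ is therefore orthogonal to $\mathcal U$. It also belongs to $\mathcal U$, because $\sum_a\gamma_i^a=0$. Hence it vanishes, and Lemma \ref{lem:Criterion} concludes the proof. \qed

\begin{remark}[The threshold $\lambda T\approx\sqrt N$]
Let $m$ be any local minimizer, and $s_i$ a projection of $m_i$ onto $\mS$. Replacing $d_\mS^2$ with its upper bound $\|\cdot-s_i\|^2$ preserves local minimality, and the optimality condition gives $\|\ddot m_i\|\leq\lambda T\,d_\mS(m_i)$. Thus, if $\lambda Th\to0$, local minimizers with $d_\mS(m_i)=\cO(h)$ have asymptotically straight paths. The last assumption of Theorem \ref{th:Periodic} has the right order for its conclusion.
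\end{remark}

\subsection{Response to forces}
\label{subsec:Response}

For a linear form $f$, let $\|f\|_*$ be the supremum of $f(w,\chi)$ over the pairs of mean zero such that $\|\nabla w\|_1+\|\chi\|_1\leq1$.

\begin{lemma}
\label{lem:Sup}
There is $c_1>0$ such that, if $[U]\leq c_1/\ln N$, then every $U'=(w,\chi)$ with $\int_X\chi=0$ satisfies
\[
[U']\leq C\ln N\;\big\|D^2G(U)[U',\cdot]\big\|_* .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Local}, $\|(D^2G(U)-D^2G(0))[U',\cdot]\|_*\leq C[U][U']$, so it suffices to treat $U=0$. In the variables $(w/h,\chi)$, on the rescaled lattice $L/h$, the form $D^2G(0)$ is a convolution of finite range. Its symbol is a Hermitian matrix of trigonometric polynomials
\[
\begin{pmatrix}\mathsf p&\mathsf q\\ \mathsf q^*&-\mathsf r\end{pmatrix},\qquad
c|k|^2\leq\mathsf p(k),\,\mathsf r(k)\leq C|k|^2,\qquad \mathsf q(k)=\pm ik+\cO(|k|^2),
\]
where $k$ ranges over the Brillouin zone. The upper bounds and the form of $\mathsf q$ are read from \eqref{eq:Local}. The lower bounds express \eqref{eq:Saddle}, whose proof also applies to finitely supported functions on $L$.

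Say that a function has order $n$ if its derivatives of each order $l\geq0$ are $\cO(|k|^{n-l})$. Then $\mathsf p^{-1}$ has order $-2$, and $\Sigma:=\mathsf r+\mathsf q^*\mathsf p^{-1}\mathsf q$ has order $0$. Furthermore $\Sigma\geq c$, thanks to its second term for small $k$ and to its first term elsewhere. The inverse symbol is
\[
\begin{pmatrix}\mathsf p^{-1}-\mathsf p^{-1}\mathsf q\mathsf q^*\mathsf p^{-1}/\Sigma&\mathsf p^{-1}\mathsf q/\Sigma\\ \mathsf q^*\mathsf p^{-1}/\Sigma&-1/\Sigma\end{pmatrix},
\qquad\text{with blocks of orders}\quad\begin{pmatrix}-2&-1\\-1&0\end{pmatrix}.
\]

The form $f:=D^2G(0)[U',\cdot]$ vanishes on constants. By the Hahn--Banach theorem, it pairs the difference quotients of the test displacement, and the test weight, with functions bounded by $C\|f\|_*$. The map from these functions to $\chi$ and the difference quotients of $w$ is a Fourier multiplier of order $0$.

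Its smooth dyadic piece on $|k|\approx2^{-n}$ has a kernel bounded by $C4^{-n}(1+2^{-n}|z|)^{-3}$. This kernel is uniformly bounded in $\ell^1$, and remains so after periodization. The nonzero frequencies of the torus satisfy $|k|\geq ch$, so only $\cO(\ln N)$ pieces occur.
\end{proof}

The next lemma gives an approximate equilibrium under forces which cancel between the species.

\begin{lemma}
\label{lem:Cell}
Fix $M$. There is a smooth map $\mathsf U=(\mathsf U^a)_{a\in A}$, from a fixed neighborhood of $0$ in $\{g\in(\R^2)^A;\ \sum_ag^a=0\}$ to $(\R^3)^A$, with $\mathsf U(0)=0$, with derivatives bounded uniformly in $N$, and with the following property. Let $g=(g^a)$ be vector fields on $X$ such that $\sum_ag^a=0$ and $\|g^a\|_{C^2}\leq\eta$, for a small $\eta$. Define $U$ by $(u(z)/h,\psi(z)):=\mathsf U^{a(z)}(g(z))$, and let $\hat g(z):=g^{a(z)}(z)$. Then $[U]\leq C\eta$ and
\[
\big|DG(U)[w,\chi]-h^{-1}\langle\hat g,w\rangle\big|\leq C\eta^2\big(\|w\|_1+h\|\chi\|_1\big)+Ch\eta\big(\|w\|_{1,1}+h\|\chi\|_{1,1}\big).
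\]
\end{lemma}

\begin{proof}
Let $\phi:=(w/h,\chi)$. By \eqref{eq:Local}, $DG(U)[w,\chi]=\langle\mathsf R,\phi\rangle$, where the value of $\mathsf R$ at $z$ is a smooth function, with uniform bounds, of the values of $(u/h,\psi)$ at the points $z+e$. Here $e$ ranges over $0$ and its six neighbors in $L$. The operator $\mathsf R$ maps the $ML$-periodic functions of mean zero to themselves. Its linearization at $0$ is uniformly invertible on this space, as one sees by testing against $(u,-\psi)$ and using \eqref{eq:Saddle}. We let $\mathsf U(g)$ be the small solution of $\mathsf R=(g,0)$ in this space.

Now let $g$ depend on $x$, and set $\mathsf u^a(x):=\mathsf U^a(g(x))$. Then $\sum_a\mathsf u^a=0$ and $\|\mathsf u^a\|_{C^2}\leq C\eta$. At a site $z$ of class $a$, the arguments of $\mathsf R$ are the $\mathsf u^{a+e}(z+e)$, whereas the arguments $\mathsf u^{a+e}(z)$ would give exactly $(g^a(z),0)$. By Taylor's formula,
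\[
\mathsf R-(g^a(z),0)=h\,\Xi^a(z)+\cO(h\eta^2+h^2\eta),\qquad \Xi^a:=\sum_e\partial_e\mathsf R(0)\,\frac eh\cdot\nabla\mathsf u^{a+e},
\]
where $\partial_e$ is the derivative in the argument indexed by $e$. We have $\sum_a\Xi^a=0$ and $\|\Xi^a\|_{C^1}\leq C\eta$. Tile $L$ by $M\times M$ blocks, each of which meets every class once. Freezing $\Xi^a$ and $\phi$ at one point of each block makes the sum over the block vanish. Hence $|\langle\Xi^{a(\cdot)},\phi\rangle|\leq Ch\eta\|\phi\|_{1,1}$, and the estimate follows.
\end{proof}

\section{Continuous analysis}
\label{sec:Continuous}

We construct, close to a given motion, the motions followed by the species. The parameters obey \eqref{eq:Regime} in this section.

\begin{definition}
\label{def:Balanced}
Fix $M$ and a smooth $s^*$. A \emph{balanced family} consists, for each large $N$, of smooth diffeomorphisms $s_i^a\in\mS$, where $a\in A$ and $0\leq i\leq T$, with the following properties. We denote $F_i^a:=\ddot s_i^a\circ(s_i^a)^{-1}$ for $0<i<T$, and $F_0^a=F_T^a:=0$.
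\begin{itemize}
\item (Endpoints) $s_0^a=s_1^a=\Id$ and $s^a_{T-1}=s_T^a=s^*$.
\item (Regularity) $\|s_i^a-\Id\|_{C^2}+T\|s^a_{i+1}-s^a_i\|_\infty\leq C$ and $\|F_i^a\|_{C^2}+T\|F^a_{i+1}-F_i^a\|_\infty\leq CT^{1/5}$.
\item (Balance) $\|\sum_aF_i^a\|_\infty\leq Ch^2$.
\end{itemize}
Its action is $T\sum_i\|\hat s_{i+1}-\hat s_i\|^2$, where $\hat s_i\in\mM_N$ is defined by $\hat s_i(j):=s_i^{a(j)}(j)$.
\end{definition}

\subsection{Prescribing the mean acceleration}

Let $Y$ be the Banach space of fields $g\in H^2(X,\R^2)$ of mean zero with $\diver g\in H^2$. Let $\mathcal V$ be the space of six-tuples $V=(V_b)_{b=1}^6$ of divergence free fields in $H^3(X,\R^2)$. Since $H^2(X)$ is an algebra, and $\diver(V_b\cdot\nabla V_b)=\operatorname{tr}((\nabla V_b)^2)$, we obtain a bounded quadratic map
\[
\cB:\mathcal V\to Y,\qquad\cB(V):=\sum_bV_b\cdot\nabla V_b .
\]
Let $\nu_1(r):=\frac{\sin2\pi r}{2\pi}$ and $\nu_2(r):=\frac{\cos2\pi r}{2\pi}$. The map $\cB$ vanishes at the tuple of translations and shears
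\[
V^0:=\big(e_1,\ e_2,\ \nu_1(x_2)e_1,\ \nu_2(x_2)e_1,\ \nu_1(x_1)e_2,\ \nu_2(x_1)e_2\big).
\]

\begin{lemma}
\label{lem:Quadratic}
There are $c_2>0$ and a smooth map $\mathsf V:\{\|g\|_Y<c_2\}\to\mathcal V$ such that $\cB(\mathsf V(g))=g$, $\mathsf V(0)=V^0$ and $1\leq\sum_b\|\mathsf V_b(g)\|^2\leq C$. If $g$ is $C^\infty$ jointly in $x$ and in some parameters, then so is $\mathsf V(g)$.
\end{lemma}

\begin{proof}
We first build a bounded right inverse $\cR:g\mapsto w$ of $D\cB(V^0)$. Let $f\in H^4$ be the solution of mean zero of $\Delta f=\diver g$. With $\nabla^\perp:=(-\partial_2,\partial_1)$, set for $k\in\{1,2\}$
\begin{align*}
w_{2+k}&:=\tfrac12\nabla^\perp\big(\nu_k'(x_2)f\big), & w_{4+k}&:=-\tfrac12\nabla^\perp\big(\nu_k'(x_1)f\big).
\end{align*}
The divergence of $V_b^0\cdot\nabla w_b+w_b\cdot\nabla V^0_b$ is $\nu_k'(x_2)^2\partial_1^2f$ for $b=2+k$, and $\nu_k'(x_1)^2\partial_2^2f$ for $b=4+k$. These four terms add up to $\Delta f$. Therefore
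\[
g':=g-\sum_{b\geq3}\big(V^0_b\cdot\nabla w_b+w_b\cdot\nabla V^0_b\big)\in H^2
\]
is divergence free and has mean zero. Setting $w_k:=\partial_k\Delta^{-1}g'$ for $k\in\{1,2\}$ gives $D\cB(V^0)w=g$.

For small $g$, the map $w\mapsto\cR(g-\cB(w))$ contracts a small ball of $\mathcal V$. We let $\mathsf V(g):=V^0+w$, where $w$ is its fixed point.

The last claim follows by a translation argument, as in \cite{EM}. The translate $w(\cdot+x)$ solves the same fixed point equation, with $g(\cdot+x)$ in place of $g$ and with the coefficients $\nu_k$ of $\cR$ translated. These data depend smoothly on $x$ and on the parameters. By the implicit function theorem so does $w(\cdot+x)\in H^3$, and hence so does its value at $0$.
\end{proof}

\subsection{Oscillating species}

\begin{proposition}
\label{prop:Species}
There is an integer $M$, depending only on $\alpha$, with the following property. Let $s$ be a smooth incompressible motion of zero momentum, at rest near $t=0$ and $t=1$, and let $F:=\ddot s\circ s^{-1}$. For any
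\[
\ell\geq\cA(s)+C\Big(1+\int_0^1\|F(t)\|_Y\,dt\Big),
\]
where $C$ is an absolute constant, there is a balanced family with $s^*=s(1)$, whose action tends to $\ell$, and such that $\max_{i,a}\|s_i^a-s(t_i)\|_\infty\to0$.
\end{proposition}

\begin{proof}
Let $I\subset(0,1)$ be a compact interval outside which $s$ is at rest, and extend $s$ by constants to $t\in\R$. Choose $\sigma\in C_c^\infty(0,1)$ such that $12\|F(t)\|_Y<c_2\sigma(t)^2$ on $I$. Consider a smooth field $g(t,x)$, of mean zero in $x$, vanishing for $t\notin I$, and close to $-12F$. For a small parameter $\delta$ and a phase $\theta\in\R/2\pi\Z$, set
\begin{align*}
V(t)&:=\sigma(t)\,\mathsf V\big(g(t)/\sigma(t)^2\big), & S_b(t,\theta)&:=\exp\big(\delta\sin\theta\;V_b(t)\big)\circ s(t).
\end{align*}
The quotient is understood as $0$ outside $I$, and $\exp$ is the time one flow of a vector field. We will take $\delta=T^{-1/10}$ and let the phase grow like $t/\delta$. The discrete acceleration is then
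\[
H_b(t,\theta):=\delta^{-20}\big[S_b(t+\delta^{10},\theta+\delta^9)-2S_b(t,\theta)+S_b(t-\delta^{10},\theta-\delta^9)\big]\circ S_b(t,\theta)^{-1}.
\]
Let $\bar H[g]$ be its average over $\theta$ and over $1\leq b\leq6$. Below, ``smooth'' means smooth up to $\delta=0$, jointly in all variables and in any parameter on which $g$ depends.

\paragraph{Leading order.} Let $\mathsf D:=\partial_t+\delta^{-1}\partial_\theta$. The field $v_b:=\mathsf DS_b\circ S_b^{-1}$ is smooth, and equals $v+\cos\theta\,V_b$ at $\delta=0$. The bracket above is
\[
\delta^{20}\int_{-1}^1(1-|r|)\,\mathsf D^2S_b(t+r\delta^{10},\theta+r\delta^9)\,dr,
\]
and $\delta\,\mathsf D^2S_b$ is smooth. Therefore
\begin{equation}
\label{eq:Acceleration}
H_b=\delta^{-1}\partial_\theta v_b+\partial_tv_b+v_b\cdot\nabla v_b+\delta^8\,(\text{a smooth field}).
\end{equation}
The first term has zero average in $\theta$. Thus $\bar H[g]$ is smooth, and at $\delta=0$ it equals $F+\frac1{12}\cB(V)=F+\frac1{12}g$.

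The field $\bar H[g]$ has mean zero in $x$, because $S_b$ preserves area and $\int_X(S_b-\Id)=\delta\sin\theta\int_XV_b$. Furthermore, if $t\notin I$, then $\bar H[g](t)=0$ for all small $\delta$. Indeed near such a time $s$ is constant, and $S_b=(\Id+\delta\sigma\sin\theta\,V_b^0)\circ s$. Hence $H_b$ is the product of $V_b^0$ with a function of $(t,\theta)$ of zero average in $\theta$.

\paragraph{Higher orders.} We claim that for each $n\geq1$ there is a choice $g=-12F+\sum_{0<k<n}\delta^kg_k$ such that $\bar H[g]=\cO(\delta^n)$. The case $n=1$ has just been proved. Given such a $g$, write $\bar H[g]=\delta^nR_n+\cO(\delta^{n+1})$. By the previous paragraph, $g_n:=-12R_n$ is smooth, has mean zero, and vanishes for $t\notin I$. The field $\bar H[g+\varsigma g_n]$ is smooth in $(\delta,\varsigma)$, and its derivative in $\varsigma$ at $(0,0)$ is $g_n/12$. Taking $\varsigma=\delta^n$ proves the claim for $n+1$.

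We fix $n\geq10/\alpha$ and $\delta:=T^{-1/10}$, so that $\delta^n\leq h^2$.

\paragraph{Finitely many phases.} Choose a multiple $M$ of $6$ such that $P:=M^2/6\geq n+20$. The field $\delta^{20}H_b$ depends on $\theta$ only through the three numbers $\delta\sin\theta$ and $\delta\sin(\theta\pm\delta^9)$, and it is a uniformly smooth function of them. By Taylor's formula it is a trigonometric polynomial of degree less than $P$ in $\theta$, up to $\cO(\delta^P)$. The average of $H_b$ over any $P$ equally spaced phases thus differs from its full average by $\cO(\delta^{P-20})=\cO(h^2)$.

Index the pairs $(b,p)$, where $1\leq p\leq P$, by $a\in A$, and define
\[
s_i^a:=S_b(t_i,\theta_i^p),\qquad\theta_i^p:=t_i/\delta+2\pi p/P .
\]
Then $F_i^a=H_b(t_i,\theta_i^p)$, and the balance condition holds. The endpoint condition holds since $\sigma$ has compact support. The regularity condition follows from the smoothness of $S_b$, $\mathsf DS_b$ and $\delta H_b$, since $\delta^{-2}=T^{1/5}$. Finally $s_i^a=s(t_i)+\cO(\delta)$.

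\paragraph{Value of the action.} One has $T(s^a_{i+1}-s^a_i)=(v+\cos\theta_i^p\,V_b)\circ s(t_i)+\cO(\delta)$. Passing to the limit in the Riemann sums, and averaging over $p$, we see that the action tends to
\[
\cA(s)+\frac1{12}\int_0^1\sigma^2\sum_b\big\|\mathsf V_b(-12F/\sigma^2)\big\|^2\,dt .
\]
The last term lies between $\frac1{12}\int\sigma^2$ and $C\int\sigma^2$. We may first choose $\sigma$ with $\int\sigma^2\leq1+C\int\|F\|_Y$. When $\sigma$ is multiplied by a factor growing from $1$ to $\infty$, the limit varies continuously and is unbounded, so it takes the value $\ell$.
\end{proof}

\section{Discrete analysis}
\label{sec:Discrete}

We round a balanced family to the lattice in \S\ref{subsec:Rounding}, correct the result into a local minimizer in \S\ref{subsec:Newton}, and conclude in \S\ref{subsec:Conclusion}.

\subsection{Rounding without bias}
\label{subsec:Rounding}

By the marriage argument of Lax \cite{Lax}, a smooth area preserving map is within $\cO(h)$ of a permutation of the lattice. We need the error to be $\cO(h^2)$ in a weak norm.

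\begin{lemma}
\label{lem:Rounding}
Let $L'$ be a coset of $ML$ in $L$, and let $s\in\mS$ be a smooth diffeomorphism. There is a bijection $y$ of $L'$, commuting with $\Z^2$, such that $|y-s|\leq Ch$ on $L'$, and for every periodic $\phi:L'\to\R^2$
\[
\Big|h^2\sum_{j\in L'/\Z^2}\phi(j)\cdot\big(y(j)-s(j)\big)\Big|\leq Ch^2\|\phi\|_{1,1}.
\]
Here $\phi$ is interpolated on the triangulation of $L'$. The constant, and the required size of $N$, depend on $s$ only through a bound on $\|s-\Id\|_{C^2}$.
\end{lemma}

\begin{proof}
Let $(\varphi_z)_{z\in L'}$ be the hat functions of the triangulation, and set
\[
\pi(j,z):=(Mh)^{-2}\int_{\R^2}\varphi_j(x)\,\varphi_z(s(x))\,dx .
\]
This periodic kernel is doubly stochastic, since $s$ preserves area, and it vanishes unless $|z-s(j)|\leq Ch$. Hat functions reproduce affine maps, and $\varphi_j$ is even about $j$, so $\sum_z\pi(j,z)z=s(j)+\cO(h^2)$.

By Birkhoff's theorem the support of $\pi$ contains the graph of a bijection $y^0$ commuting with $\Z^2$. It is uniformly bi-Lipschitz on $L'$, so composing with it changes $\|\cdot\|_{1,1}$ by a bounded factor. Let $p(y^0(j),z):=\pi(j,z)$. For a periodic doubly stochastic kernel $q$ of range $\cO(h)$, put
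\[
\Phi(q):=h^2\sum_{z\in L'/\Z^2}\ \sum_{z'\in L'}q(z,z')\,\phi(z)\cdot(z'-z).
\]
It suffices to find a permutation $\varpi$ of range $\cO(h)$, independent of $\phi$, such that $|\Phi(\varpi)-\Phi(p)|\leq Ch^2\|\phi\|_{1,1}$. We then take $y:=\varpi\circ y^0$.

Tile $L'$ by blocks of $R\times R$ points, where $R$ is a large constant. This is compatible with $\Z^2$ by \eqref{eq:Mesh}. The centers of the blocks form a grid on the torus, with parallelogram faces, and we denote by $o(z)$ the center of the block of $z$. Route each mass $q(z,z')$ from $o(z)$ to $o(z')$ along a shortest path of the grid. The net flow $J_q$ on the edges is divergence free. Since $q$ is doubly stochastic,
\[
\Phi(q)=h^2\sum q(z,z')\,\phi(z)\cdot\big(o(z')-o(z)\big)+h^2\sum q(z,z')\big(\phi(z)-\phi(z')\big)\cdot\big(z'-o(z')\big).
\]
Denoting by $\vec e$ the vector of an edge $e$, and by $x_e$ its midpoint, we deduce
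\begin{equation}
\label{eq:Flux}
\Phi(q)=h^2\sum_eJ_q(e)\,\phi(x_e)\cdot\vec e+\cO\big(h^2\|\nabla\phi\|_1\big).
\end{equation}

Only points near the sides of the blocks contribute to $J_p$, so $|J_p|\leq C_1R$ with $C_1$ independent of $R$. Fix two simple loops of the grid, within $\cO(h)$ of a horizontal and of a vertical circle of $X$. The flow $J_p$ is a real combination of these loops and of the boundaries of the faces. Rounding each coefficient to an integer gives an integer divergence free flow $J$, with $|J|\leq C_1R+4\leq R^2/4$ for large $R$.

For each edge along which $J$ leaves a block, select $|J(e)|$ points of this block, the selections being disjoint. Send them to selected sites of the block at the other end. Each block receives as many points as it loses, so this can be done bijectively. Leaving the other points fixed, we get a permutation $\varpi$ with $J_\varpi=J$.

The flow $J-J_p$ is a combination of the faces and the two loops, with coefficients in $[-1,1]$. The edge vectors of a face sum to zero, so the faces contribute $\cO(h^2\|\nabla\phi\|_1)$ to the sum in \eqref{eq:Flux}. Each loop contributes $\cO(h^2\|\phi\|_{1,1})$, by the trace inequality from $W^{1,1}(X)$ to $L^1$ of a circle.
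\end{proof}

\subsection{Construction of the local minimizer}
\label{subsec:Newton}

\begin{proposition}
\label{prop:Realization}
Assume \eqref{eq:Regime}, and consider a balanced family. For large $N$ there is a strict local minimizer $m$ of $E$ such that $\max_i\|m_i-\hat s_i\|_\infty\to0$. The difference between $E(m)$ and the action of the family tends to $0$, and $d_\mS(m_i)\leq Ch$ for $0<i<T$, with an absolute constant.
\end{proposition}

The rest of this subsection is the proof. By \eqref{eq:Regime}, we have $Th\leq\kappa$ and $\kappa\to0$. Let $\tilde F^a_i$ be $F_i^a$ minus its average over $a$, so that $\tilde F^a_i=F^a_i+\cO(h^2)$. Let $B=CT^{1/5}\geq1$ be a bound for $\|\tilde F_i^a\|_{C^2}+T\|\tilde F^a_{i+1}-\tilde F^a_i\|_\infty$. We use the two small quantities
\begin{align*}
\eta&:=2Bh/\kappa\leq2B/T, & \beta&:=Bh\eta+T^2h^2\kappa^{-1/2}.
\end{align*}
They satisfy
\begin{equation}
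\label{eq:Small}
T^{3/2}\beta/\kappa\leq2B^2T^{-1/2}+T^2h^{1/2}\leq CN^{-\alpha/10}+N^{-1/36}.
\end{equation}

\paragraph{Approximate critical point.} For $0<i<T$, define $y_i$ on each class $a$ by applying Lemma \ref{lem:Rounding} to $s_i^a$. The errors $\epsilon_i:=y_i-\hat s_i$ obey the two bounds of that lemma. So do $\epsilon_0=0$ and $\epsilon_T=\cO(h^2)$, the cells being centrally symmetric.

Let $U_i^0$ be given by Lemma \ref{lem:Cell} for $g_i:=2h\tilde F_i/\kappa$, and let $\xi^0_0=\xi^0_T:=0$. Through \eqref{eq:Chart}, this defines a point $Z^0=(m^0,\psi^0)$ with $[U_i^0]\leq C\eta$. Each particle stays in its class, so $\xi_i^0(j)/h$ consists of the first two components of $\mathsf U^{a(j)}(g_i(y_i(j)))$, for all $0\leq i\leq T$. Since $|y_{i+1}-y_i|\leq C/T$, it follows that
\begin{equation}
\label{eq:Slow}
T\|\xi^0_{i+1}-\xi_i^0\|_\infty\leq Ch\eta\leq C\beta .
\end{equation}

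\paragraph{Bound on the residual.} For $0<i<T$ let
\[
r_i(w,\chi):=\kappa\,DG(U_i^0)[w,\chi]-2\langle\ddot y_i,w\circ y_i\rangle .
\]
For a particle $j$ of class $a$, Taylor's formula gives
\[
\ddot y_i(j)=\tilde F_i^a(y_i(j))-\nabla\tilde F_i^a(y_i(j))\,\epsilon_i(j)+\ddot\epsilon_i(j)+\cO(Bh^2).
\]
The first term is the one compensated in Lemma \ref{lem:Cell}. On each class $y_i$ is injective and uniformly Lipschitz, so the restriction of $w\circ y_i$ to the class has $\|\cdot\|_{1,1}$ norm at most $C\|w\|_{1,1}$. By Lemma \ref{lem:Rounding}, the other three terms contribute at most $C(B+T^2)h^2\|w\|_{1,1}$. Using $\kappa\eta=2Bh$, we obtain for $\chi$ of mean zero
\begin{equation}
\label{eq:Residual}
|r_i(w,\chi)|\leq CBh\eta\big(\|w\|_1+h\|\chi\|_1\big)+CT^2h^2\big(\|w\|_{1,1}+h\|\nabla\chi\|_1\big).
\end{equation}
In particular $\|r_i\|_*\leq C\beta$.

We only consider variations $Z'=(\zeta,\chi)$ of $(m,\psi)$ in which each $\chi_i$ has mean zero. This loses nothing, as $\cL$ does not depend on the means of the weights. For $0<i<T$ write $\zeta_i=w_i\circ y_i$ and $U_i':=(w_i,\chi_i)$, and set
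\[
\cN^2:=T\sum_{0\leq i<T}\|\zeta_{i+1}-\zeta_i\|^2+\lambda\big(\|\zeta_0\|^2+\|\zeta_T\|^2\big)+\frac\kappa T\sum_{0<i<T}\big(\|\nabla w_i\|_2^2+h^2\|\nabla\chi_i\|_2^2\big).
\]
Note that $\|\zeta_i\|\leq2\cN$ and $\sum_i\|\ddot\zeta_i\|^2\leq4T^3\cN^2$. A summation by parts gives
\[
D\cL(Z^0)[Z']=\frac1T\sum_ir_i(U_i')+2T\sum_i\langle\xi^0_{i+1}-\xi^0_i,\zeta_{i+1}-\zeta_i\rangle+2T\langle y_0-y_1,\zeta_0\rangle+2T\langle y_T-y_{T-1},\zeta_T\rangle .
\]
By the endpoint condition, the last two terms are at most $CTh\lambda^{-1/2}\cN=CT^{3/2}h^2\kappa^{-1/2}\cN$. With \eqref{eq:Slow} and \eqref{eq:Residual}, this yields
\begin{equation}
\label{eq:Gradient}
|D\cL(Z^0)[Z']|\leq C\beta\Big(\cN+\frac hT\sum_{0<i<T}[U_i']\Big).
\end{equation}

\paragraph{Bound on the Newton direction.} Let $\Omega$ be the open set where $[U_i]<c_1/\ln N$ for all $0<i<T$. For $Z\in\Omega$, the inequalities \eqref{eq:Saddle} give
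\begin{equation}
\label{eq:Coercive}
D^2\cL(Z)\big[(\zeta,\chi),(\zeta,-\chi)\big]\geq c\,\cN^2 .
\end{equation}
There is thus a unique variation $Z'$ such that
\begin{equation}
\label{eq:Newton}
D^2\cL(Z)[Z',\cdot]=-D\cL(Z^0).
\end{equation}
Tested on the $i$-th time step, this equation reads
\[
\kappa\,D^2G(U_i)[U_i',(w,\chi)]=-r_i(w,\chi)+2\langle\ddot\xi_i^0+\ddot\zeta_i,w\circ y_i\rangle .
\]
By Lemma \ref{lem:Sup}, Sobolev's inequality and \eqref{eq:Slow}, we have $[U_i']\leq C\kappa^{-1}\ln N\,(T\beta+\|\ddot\zeta_i\|)$. Hence
\begin{align}
\label{eq:Strain}
\frac1T\sum_i[U_i']&\leq C\,\frac{T\ln N}\kappa(\beta+\cN), & \max_i\,[U_i']&\leq C\,\frac{T^{3/2}\ln N}\kappa(\beta+\cN).
\end{align}
Now test \eqref{eq:Newton} against $(\zeta,-\chi)$. Using \eqref{eq:Gradient}, \eqref{eq:Coercive}, the first bound of \eqref{eq:Strain}, and $Th\leq\kappa$, we find $\cN^2\leq C\beta\ln N\,(\beta+\cN)$. Therefore, uniformly in $Z\in\Omega$,
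\begin{align}
\label{eq:Speed}
\cN&\leq C\beta\ln N, & \max_i\,[U_i']&\leq C(\ln N)^2\,T^{3/2}\beta/\kappa .
\end{align}
By \eqref{eq:Small}, both right hand sides are $o(1/\ln N)$, and so is $\eta$.

\paragraph{Continuation.} Equation \eqref{eq:Newton} defines a smooth vector field $Z\mapsto Z'$ on $\Omega$. Let $Z(\tau)$ be its integral curve starting at $Z^0$. By \eqref{eq:Speed}, it stays in a compact subset of $\Omega$ for $\tau\leq1$, so it exists up to $\tau=1$. Along it $D\cL(Z(\tau))=(1-\tau)D\cL(Z^0)$. Thus $Z(1)=(m,\psi)$ is a critical point of $\cL$, and Lemma \ref{lem:Criterion} applies.

For $0<i<T$, both $\|u_i\|$ and $\|\nabla u_i\|_\infty$ tend to $0$ uniformly in $i$, hence so does $\|m_i-\hat s_i\|_\infty$. The same holds for $i=0$, since criticality gives $m_0=(\lambda y_0+Tm_1)/(\lambda+T)$, and likewise for $i=T$. Finally $\sqrt{K(m)}=\sqrt{K(y)}+\cO(\beta\ln N)$ by \eqref{eq:Slow} and \eqref{eq:Speed}, and $\sqrt{K(y)}$ is within $\cO(Th)$ of the square root of the action of the family. Since $Th\leq\kappa\to0$, the proposition is proved. \qed

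\subsection{Proof of the main results}
\label{subsec:Conclusion}

\paragraph{Theorem \ref{th:Main}, necessity.} Adding a constant vector to $m_i$ leaves $d_\mS(m_i)$ unchanged. At a local minimizer we thus have $\int_X\ddot m_i=0$ for $0<i<T$. The mean of $m_i-\Id$ is therefore affine in $i$, and in the limit the mean of $s(t)-\Id$ is affine in $t$.

\paragraph{Theorem \ref{th:Main}, sufficiency.} Assume first that the momentum is zero. Choose smooth nondecreasing maps $\rho_n:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, which converge uniformly to the identity and satisfy $\|\dot\rho_n\|_\infty+\|\ddot\rho_n\|_1\leq C$. The motion $t\mapsto s(\rho_n(t))$ has the same endpoints as $s$, has zero momentum, and is at rest near $0$ and $1$. Its action is bounded uniformly in $n$. Its acceleration field $\dot\rho_n^2F(\rho_n)+\ddot\rho_nv(\rho_n)$ is bounded in $L^1([0,1],Y)$.

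Hence there is $\ell_0$ such that Proposition \ref{prop:Species} applies to all these motions, for any $\ell\geq\ell_0$. For each $n$, Proposition \ref{prop:Realization} gives strict local minimizers of $E$ which converge uniformly to $s(\rho_n(\cdot))$, with energy tending to $\ell$. We conclude by letting $n$ tend to infinity slowly enough with $N$.

If the momentum is a constant $\bar v$, consider the motion $s(t)-t\bar v$, and the energy $\tilde E$ associated with its endpoint $s^*-\bar v$. Expanding the squares in \eqref{eq:Energy} shows that
\[
E\Big(\Big(m_i+\frac{1+\lambda t_i}{\lambda+2}\,\bar v\Big)_{i=0}^T\Big)=\tilde E(m)+\frac\lambda{\lambda+2}\,|\bar v|^2 .
\]
Since $\lambda\to\infty$, this reduces the claim to the previous case. \qed

\paragraph{Proposition \ref{prop:Defect}.} Replace each $m_i$ with $\exp(\tau\phi(t_i))\circ m_i$, for a small $\tau>0$. The flow preserves $\mS$, so $d_\mS(m_i)$ is multiplied by at most $e^{\tau\|\nabla\phi\|_\infty}$. Let $m(t)$ be the piecewise affine interpolation of the chain. To first order in $\tau$, local minimality gives
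\[
0\leq\int_0^1\big\langle\dot m,\ \partial_t\phi(t,m)+\nabla\phi(t,m)\dot m\big\rangle\,dt+\|\nabla\phi\|_\infty\,\lambda\sum_{0<i<T}d_\mS^2(m_i).
\]
Now $m\to s$ uniformly, and $\dot m\rightharpoonup\dot s$ weakly in $L^2$ since the energy is bounded. Expanding around $\dot s$ and integrating by parts in time, we obtain
\[
\int_0^1\!\!\int_X\ddot s\cdot\phi(t,s)\leq\|\nabla\phi\|_\infty\Big(\int_0^1\|\dot m-\dot s\|^2\,dt+\lambda\sum_{0<i<T}d^2_\mS(m_i)\Big)+o(1).
\]
The parenthesis is at most $E(m)-\cA(s)+o(1)$. The result follows by changing variables with $s(t)$, and applying this to $\pm\phi$. \qed

\end{document}
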